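# FUNCTION RECOVERY FROM QUALITATIVE DATA WHEN ONLY A FEW BITS PER TEST ARE RECORDED

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A function is compared at $n$ uniformly distributed points with independent uniform thresholds. The points are known, but the threshold and the yes/no answer of each test are reduced to one of $L$ symbols. The tests are made in $r$ rounds, between which the recording rules may be changed. The minimax risk over a Hölder ball is found up to constants independent of $n$, $L$ and $r$. For a univariate function with Lipschitz derivative, one bit and one round, its order is $(n\log n)^{-2/5}$, so the answer itself is not the best bit to record. For fixed $L$ every further round improves the exponent, and order $\log\log n$ rounds are necessary and sufficient to reach the rate of complete data. For one round and fixed $L$, the exact asymptotic constant is found on univariate periodic Sobolev balls. It is attained by a kernel smoother.

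2020 Mathematics Subject Classification: 62G05, 62C20, 94A29.
Keywords: qualitative observations, one-bit measurements, minimax lower bound, kernel smoother.

## 1. Introduction

This paper determines how accurately a function can be recovered from qualitative observations when only a short record of each is kept. The observations are those of Rafajłowicz [12]. An unknown $G\colon D\to[0,1]$ is tested at random points $X_i$ against random thresholds $W_i$, with the answers
$$Z_i=\mathbf 1\{W_i\le G(X_i)\},\qquad i=1,\dots,n .$$

The kernel smoother of [12] discards the thresholds, so apart from $X_i$ it uses one bit per test. Its error, for a $C^2$ function on an interval, is $n^{-2/5}$ up to an iterated logarithm. The minimax rate for the data $(X_i,Z_i)$ is the regression rate $n^{-2/5}$ (see [13]). With all thresholds at hand it is $n^{-2/3}$ (see [7]). We ask how much of this gap can be closed by recording a different bit, or several bits.

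**Assumptions.** Let $D=[0,1]^d$. We allow $d=0$, in which case $D$ is a point and $G$ is a number.

A1) $G$ belongs to the class $\Sigma$ of functions $D\to[0,1]$ whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $\Lambda$. The numbers $\beta,\Lambda>0$ are known.

A2) The pairs $(X_i,W_i)$ are independent and uniform on $D\times[0,1]$.

A3) The tests are divided in advance into $r$ rounds. Test $i$ leaves a record $Y_i\in\{0,\dots,L-1\}$, which is a measurable function of $(W_i,Z_i)$. This function may depend on $i$, on $X_1,\dots,X_n$, on the records of earlier rounds, and on a random seed independent of the tests.

A4) The estimator $\hat G$ is a function of the points, the records and the seed.

The minimax risk is
$$\mathcal R_n(L,r)=\inf\ \sup_{G\in\Sigma}\big(E\|\hat G-G\|_2^2\big)^{1/2}, \tag{1}$$
where the infimum is over all divisions into rounds, all recording rules and all estimators.

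**Results.** Put $\nu=d/\beta$ and $q=1/(2+\nu)$. Let $\varphi(u)=u\log(e/u)$ for $0<u\le1$, and $\varphi(u)=1$ for $u\ge1$. Starting from $\varepsilon_0=1$, define $\varepsilon_k$ as the root of
$$n\,\varepsilon_k^{1+\nu}\,\varphi\!\left(L\varepsilon_k/\varepsilon_{k-1}\right)=1 . \tag{2}$$
Theorem 2 states that $\mathcal R_n(L,r)\asymp\varepsilon_r$, uniformly in $n\ge2$, $L\ge2$ and $r\ge1$. For fixed $L$ and $r$ this gives
$$\mathcal R_n(L,r)\asymp(n\log n)^{-(q+q^2+\dots+q^r)} . \tag{3}$$
Thus in the setting of [12] a better bit gains the factor $(\log n)^{2/5}$, and in one round no bit gains more. Theorem 3 gives the exact constant for one round and fixed $L$, both for $d=0$ and for univariate periodic Sobolev balls of integer order.

**Motivations.** The restriction A3) matters when a threshold is a physical quantity, such as a load or a noise voltage, which can be measured at the test site but cannot be regenerated later. Reconstruction from comparisons with unrecorded thresholds is studied in signal processing and sensor networks (see [9], [15]), where the recorded bit is the result of the comparison.

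The problem also belongs to estimation under communication constraints (see [1], [14], [19] for regular models and [8] for nonadaptive one-bit estimation of a mean). Our model has no score function and no bounded likelihood ratios. For $d=0$ it is the uniform location family. For this family, little communication suffices if interaction is unrestricted [18]. The closest result is due to Kipnis and Duchi [6], who beat the rate $n^{-1/2}$ with one bit per observation and two rounds. Formula (3) shows that the best two-round rate is $(n\log n)^{-3/4}$, and gives the best rate for every other fixed $r$. We know of no earlier matching lower bounds for this family, nor of the logarithmic gain.

Rates involving $n\log n$ are classical when Fisher information diverges logarithmically [17]. Hierarchies of exponents that end after about $\log\log n$ rounds are known in batched bandits and optimization [10], [4]. We borrow from that literature the idea of assigning one scale to each round.

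In Sections 2 and 3, the letters $c,C$ denote positive constants depending only on $\beta,d,\Lambda$.

## 2. Short records and their information content

**Reduction to uniform errors.** Given $X_i$, the variable $S_i=W_i+Z_i$ is uniform on $[G(X_i),G(X_i)+1]$. This is a familiar fact about dithering (see, e.g., [2]). Almost surely $W_i$ and $Z_i$ are the fractional and integer parts of $S_i$. Hence a recording rule is a measurable map $f\colon\mathbb R\to\{0,\dots,L-1\}$ applied to $S_i$.

We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that the total variation distance $\mathrm{TV}$ is at most $H$, that $H^2$ is subadditive over products, and that applying a map does not increase $H$.

Let $p_y(\theta)$ be the Lebesgue measure of $f^{-1}(y)\cap[\theta,\theta+1]$. Comparison with the unquantized observation gives
$$H_f^2(\theta,\theta'):=\sum_y\Big(\sqrt{p_y(\theta)}-\sqrt{p_y(\theta')}\Big)^2\le2|\theta-\theta'| . \tag{4}$$
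Since $\varphi$ is concave and nondecreasing, with $\varphi(0+)=0$,
$$\min(1,\lambda)\,\varphi(u)\le\varphi(\lambda u)\le\max(1,\lambda)\,\varphi(u). \tag{5}$$

**A bound for all rules.** We show that for every rule $f$, every interval $I$ of length $R$ and every $t>0$,
$$\frac1R\int_IH_f^2(\theta,\theta\pm t)\,d\theta\le5t\,\varphi(Lt/R)\qquad\text{if } R+t\le1, \tag{6}$$
$$\int_IH_f^2(\theta,\theta\pm t)\,d\theta\le t^2\Big(\frac{L-1}2\log\frac1t+\frac{5L}{1-R}\Big)\qquad\text{if } R+2t\le1 . \tag{7}$$

After a translation we may take the plus sign and $I=[0,R]$. For $0\le\theta\le R+t$, cut $[\theta,\theta+1]$ at the points $R+t$ and $1$. Correspondingly,
$$p_y(\theta)=p_y^-(\theta)+m_y+p_y^+(\theta),$$
where $m_y$ is constant and the functions $p_y^\pm$ are nonnegative, monotone and 1-Lipschitz. Their $2L$ maxima $\alpha_y^\pm$ add up to $2(R+t)$. By the triangle inequality in $\mathbb R^3$, the term of the symbol $y$ in (4) is at most the sum of the analogous terms for $p_y^-$ and $p_y^+$.

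Define $\Gamma$ by $\Gamma(0)=0$, $\Gamma'(z)=1$ for $z\le2t$, and $\Gamma'(z)=t/(4z)$ for $z>2t$. Then
$$(\sqrt{a'}-\sqrt a)^2\le\Gamma(a')-\Gamma(a)\qquad\text{for }0\le a\le a'\le a+t .$$
This is clear if $a'\le2t$. Otherwise $a>t$, and the Cauchy–Schwarz inequality bounds the left side by $(a'-a)\int_a^{a'}dz/(4z)\le\int_a^{a'}\Gamma'$.

The integral of the increments of $\Gamma\circ p_y^\pm$ telescopes, so
$$\int_0^R\Big(\sqrt{p_y^\pm(\theta+t)}-\sqrt{p_y^\pm(\theta)}\Big)^2d\theta\le t\,\Gamma(\alpha_y^\pm)\le2t^2+\frac{t^2}4\log\Big(1+\frac{\alpha_y^\pm}{2t}\Big). \tag{8}$$
If $Lt\le R$, then by concavity the $2L$ bounds (8) sum to at most $Lt^2\big(4+\frac12\log(1+R/(Lt))\big)$. This gives (6). If $Lt>R$, then (6) follows from (4).

For (7), note that some symbol has $m_y\ge(1-R)/(2L)$. It contributes at most $t^2/(4m_y)$. By (8), each of the other $L-1$ symbols contributes at most $4t^2+\frac12t^2\log(1/t)$. Adding these bounds gives (7).

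**A rule that attains the bound.** Choose a centre $z$ and a range $R>0$, and put $w=R/(L-1)$. With $U$ uniform on $[0,1]$, define levels and a rule by
$$A_j=z-R/2+(j-U)w\quad(1\le j\le L-1),\qquad f_U(s)=\#\{j\colon A_j\le s\}. \tag{9}$$
The levels have mean density $1/w$ on $[z-R/2,z+R/2]$. Let $\theta,\theta'\in[0,1]$ and $t=\theta'-\theta>0$. We show that
$$EH^2_{f_U}(\theta,\theta')\le Ct\,\varphi(Lt/R), \tag{10}$$
$$EH^2_{f_U}(\theta,\theta')\ge ct\,\varphi(Lt/R)\qquad\text{if }R\le8\text{ and }|\theta-z|,\,|\theta'-z|\le R/4 . \tag{11}$$
By (5), we may replace $Lt/R$ by $t/w$.

In (10) we may assume $t<w$, because of (4). With probability at most $2t/w$ there is a level in $[\theta,\theta']\cup[\theta+1,\theta'+1]$, and in that case we use (4).

Otherwise either the two laws coincide, or exactly two probabilities change, from $V$ to $V-t$ and from $V'$ to $V'+t$. Here $V$ is the distance from $\theta$ to the first level above it, and $V'$ is the distance from $\theta+1$ to the last level below it. Both have densities at most $1/w$. So each contributes on average at most
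$$\frac1w\int_0^w\min(t,t^2/v)\,dv=t\varphi(t/w).$$
This proves (10).

For (11), first let $t\le w/16$. The density of $V$ equals $1/w$ on $(0,w/8)$, and $w/8\le1$. For $t\le V\le w/8$, the event $\{S<\theta+V\}$ can be read from $U$ and the record, and it has probabilities $V$ and $V-t$. Therefore
$$EH_{f_U}^2\ge\frac1w\int_t^{w/8}\frac{t^2}{4v}\,dv\ge ct\varphi(t/w).$$
If $t>w/16$, then with probability at least $1/32$ some level $A$ lies in $[\theta+t/2,\theta']$. The event $\{S<A\}$ has probability at least $t/2$ under $\theta$ and zero under $\theta'$. This proves (11).

## 3. Lower bound and the convergence rate

We prove first that $\mathcal R_n(L,r)\ge c\varepsilon_r$, and then that $\mathcal R_n(L,r)\le C\varepsilon_r$.

Put $\varepsilon_*=n^{-1/(1+\nu)}$ and $u_k=\varepsilon_k/\varepsilon_*$. Equation (2) reads $u_k^{1+\nu}\varphi(Lu_k/u_{k-1})=1$. Since $\min(1,u)\le\varphi(u)\le1$, induction gives
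$$1\le u_k\le u_{k-1},\qquad u_k^{2+\nu}\le u_{k-1}. \tag{12}$$

**A prior with one scale per round.** Let $B=\max(16,3^\beta)$, and suppose first that $u_r\ge B$. By (12), $\varepsilon_k\le\varepsilon_{k-1}/B$ for $1\le k\le r$.

Fix a smooth $b\colon\mathbb R^d\to[0,1]$ equal to 1 on $[-\frac32,\frac32]^d$ and to 0 outside $[-2,2]^d$. For $0\le k\le r$, cover $D$ by a grid $\mathcal Q_k$ of cubes of side $\varepsilon_k^{1/\beta}$. For a cube $Q\in\mathcal Q_k$ with centre $x_Q$, put $b_Q(x)=b\big((x-x_Q)/\varepsilon_k^{1/\beta}\big)$. For $d=0$ each grid has one cube, and $b_Q=1$. Let
$$G_\xi=\frac12+\sum_{k=0}^re_k\sum_{Q\in\mathcal Q_k}\xi_{k,Q}\,b_Q,\qquad e_k=a\,16^{k-r}\varepsilon_k , \tag{13}$$
where the $\xi_{k,Q}$ are independent and uniform on $[0,1]$.

The $k$th layer has Hölder constant and supremum at most $Ca16^{k-r}$. Hence $G_\xi\in\Sigma$ if the constant $a\in(0,\frac12]$ is small enough. The amplitudes $e_k$ are nonincreasing in $k$.

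Fix $x\in D$. Write $\xi_k$ and $b_k$ for the coefficient and the bump of the cube of $\mathcal Q_k$ containing $x$. The sides shrink at least threefold from layer to layer, so
$$b_k=1\ \text{ on the support of } b_l\qquad(k<l). \tag{14}$$

**Lower bound.** Let $\mathcal Y_k$ consist of the seed, all the points and the records of the first $k$ rounds. Let $P_\xi^k$ be its law under $G_\xi$. Let $\xi^{(l)}$ be $\xi$ with $\xi_l$ replaced by a fresh independent copy $\xi_l'$, and put
$$\tau(k,l)=E\,\mathrm{TV}\big(P^k_\xi,P^k_{\xi^{(l)}}\big),\qquad\tau_k=\max_{k\le l\le r}\tau(k,l).$$
Clearly $\tau_0=0$.

Let $1\le k\le l$. Denote by $\Psi(\mathcal Y_{k-1})\in[0,1]$ the total variation distance between the conditional laws of the records of round $k$ under $\xi$ and under $\xi^{(l)}$. Then
$$\tau(k,l)\le\tau(k-1,l)+E\!\int\!\Psi\,dP_\xi^{k-1}\le\tau(k-1,l)+\tau(k-1,k-1)+E\!\int\!\Psi\,dP^{k-1}_{\xi^{(k-1)}} . \tag{15}$$

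In the last term, $\xi_{k-1}$ is independent of $\mathcal Y_{k-1}$, of $\xi_l'$ and of the other coefficients. Condition on all of these. The rules $f_i$ of round $k$ are then fixed, and
$$\Psi^2\le\sum_iH_{f_i}^2\big(G_\xi(X_i),G_{\xi^{(l)}}(X_i)\big),$$
where the sum is over the tests of round $k$ with $b_l(X_i)\neq0$.

By (14), for each such test $G_\xi(X_i)$ is uniform on an interval of length $e_{k-1}$. It differs from $G_{\xi^{(l)}}(X_i)$ by a fixed number of modulus at most $e_l\le e_k$. So (6) applies. The expected number of terms is at most $4^dn\varepsilon_k^\nu$. By Jensen's inequality, (5) and (2), the square of the last term in (15) is at most
$$Cn\varepsilon_k^\nu\,e_k\,\varphi(Le_k/e_{k-1})\le Ca\,16^{k-r}.$$
Thus $\tau_k\le2\tau_{k-1}+C\sqrt a\,4^{k-r}$. For small $a$ it follows that
$$\tau_r\le C\sqrt a\sum_{k\le r}2^{k-r}\le1/6 .$$

The values $G_\xi(x)$ and $G_{\xi^{(r)}}(x)$ differ by $e_r|\xi_r-\xi_r'|$, and $E|\xi_r-\xi_r'|=1/3$. The two-point inequality now gives, for every estimator,
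$$E|\hat G(x)-G_\xi(x)|\ge\frac{e_r}2\,E\Big[|\xi_r-\xi_r'|\big(1-\mathrm{TV}(P^r_\xi,P^r_{\xi^{(r)}})\big)\Big]\ge\frac{e_r}2\Big(\frac13-\tau_r\Big)\ge\frac{a\varepsilon_r}{12}. \tag{16}$$

If $u_r<B$, use in (13) a single layer, with amplitude $a\varepsilon_*$ and side $\varepsilon_*^{1/\beta}$. Resampling one coefficient alters some answer $Z_i$ with probability at most $4^dan\varepsilon_*^{1+\nu}=4^da$. The argument of (16) then gives the bound $c\varepsilon_*\ge c\varepsilon_r/B$.

In both cases the prior does not depend on $x$. Integration over $x$ yields $\mathcal R_n(L,r)\ge c\varepsilon_r$.

**Robust tests.** For the upper bound we need the following known result (see [3]).

**Theorem 1.** (Le Cam, Birgé) *There is an absolute constant $c>0$ with the following property. For any distributions $P_0,P_1$ and any $N$, there is a test between them, based on $N$ i.i.d. observations, which for $j=0,1$ rejects $P_j$ with probability at most $\exp(-cNH^2(P_0,P_1))$ whenever the true law $P$ satisfies $H(P,P_j)\le H(P_0,P_1)/4$.*

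**Recording scheme.** We may assume $r\le\log_2n$. Indeed, after $\lfloor\log_2n\rfloor$ rounds (12) already gives $u_k\le n^{2/n}\le C$. Put $\mu_k=2^{k-r-1}$, and give round $k$ exactly $\lfloor\mu_kn\rfloor\ge\mu_kn/2$ tests. Any remaining tests are ignored.

Start from $\hat G_0=1/2$. For a test $i$ of round $k$, draw from the seed a uniform $U_i$ and an integer $J_i\ge0$ with $P(J_i=j)$ proportional to $2^{-j/2}$. All these draws are independent. Apply the rule (9) with
$$z=\hat G_{k-1}(X_i),\qquad R=2^{J_i}\varepsilon_{k-1}.$$
The occasional wide ranges allow large errors of earlier rounds to be repaired.

Divide $D$ into congruent dyadic cubes with side in $(\varepsilon_k^{1/\beta}/2,\varepsilon_k^{1/\beta}]$. These partitions are nested in $k$. Let $Q$ be one such cube and $\|\cdot\|_Q$ the supremum norm on it. On $Q$, each member of $\Sigma$ is within $C_1\varepsilon_k$ of its Taylor polynomial, which lies in a space of fixed dimension $m$.

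Put $C_0=\max(1,20C_1)$, and let $\mathcal N$ be a maximal $C_0\varepsilon_k$-separated subset of $\Sigma$ in $\|\cdot\|_Q$. Passing to Taylor polynomials gives two facts.

N1) For $s\ge1$, a ball of radius $s\varepsilon_k$ contains at most $Cs^m$ members of $\mathcal N$.

N2) For $g,g'\in\mathcal N$, we have $|g-g'|\ge\|g-g'\|_Q/4$ on a subset of $Q$ of volume at least $c\varepsilon_k^\nu$.

For N2) we use that a polynomial of bounded degree has modulus at least half its maximum on a fixed fraction of a cube.

For each test of round $k$, retain $(X_i,J_i,U_i,Y_i)$ if $X_i\in Q$, and a blank otherwise. Given the data of the tests of earlier rounds, these observations are i.i.d. with a law $P_G$. Apply Theorem 1 to $P_g,P_{g'}$ for each pair in $\mathcal N$. Let $\rho(g)$ be the largest distance from $g$ to a member preferred to it, with $\rho(g)=0$ if there is none. On $Q$, let $\hat G_k$ be a minimizer of $\rho$.

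**Convergence rate.** Fix $x$, let $Q=Q_k$ be the cube of round $k$ containing it, and put
$$T_k=\max\big(1,\|\hat G_k-G\|_{Q_k}/\varepsilon_k\big).$$
Condition on the earlier rounds and write $T=T_{k-1}$.

Choose $g_0\in\mathcal N$ with $\|g_0-G\|_Q\le C_0\varepsilon_k$. If $\hat G_k\ne g_0$, one of the two is preferred to the other. Hence
$$\|\hat G_k-g_0\|_Q\le\max\big(\rho(\hat G_k),\rho(g_0)\big)=\rho(g_0).$$
By (10) and (2), $H^2(P_G,P_{g_0})\le C/n$.

Let $g\in\mathcal N$ with $\|g-g_0\|_Q=s\varepsilon_k>0$. On $Q$, both $g$ and $g_0$ are within $\min\{1,C(T+s)\varepsilon_{k-1}\}$ of $\hat G_{k-1}$. So the conditions of (11) hold throughout $Q$ for some range $2^j\varepsilon_{k-1}\le8$ with $2^j\le C(T+s)$. This range is used with probability at least $c(T+s)^{-1/2}$. From N2), (11), (5) and (2),
$$H^2(P_g,P_{g_0})\ge\frac{c\,s\,\varepsilon_k^{1+\nu}}{(T+s)^{1/2}}\ \varphi\Big(\frac s{T+s}\cdot\frac{L\varepsilon_k}{\varepsilon_{k-1}}\Big)\ge\frac{c\,s^2}{n(T+s)^{3/2}} .$$

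If $s=vT^{3/4}$ with $v\ge1$, then $T+s\le2Tv$, and the right side is at least $c\sqrt v/n$. Theorem 1 therefore applies once $v\ge C$. Summing over dyadic shells and using N1), we get for such $v$
$$P\big(\rho(g_0)\ge vT^{3/4}\varepsilon_k\big)\le\sum_{j\ge0}C(2^jvT)^me^{-c\mu_k\sqrt{2^jv}}\le C\,(T/\mu_k^2)^{m+1}e^{-c\mu_k\sqrt v/2}.$$
Integration of this tail gives
$$E\big(T_k^2\mid\text{earlier rounds}\big)\le CT^{3/2}\mu_k^{-4}\log^4(T/\mu_k)\le C\mu_k^{-5}\,T^{7/4}.$$
By Jensen's inequality, $ET_k^2\le C\mu_k^{-5}(ET_{k-1}^2)^{7/8}$. Since $T_0=1$,
$$\log ET_r^2\le\sum_{j\ge0}(7/8)^j\big(\log C+5(j+1)\log2\big).$$
The right side is a constant, so $E(\hat G_r(x)-G(x))^2\le C\varepsilon_r^2$ for every $x$. Together with the lower bound, this proves the following result.

**Theorem 2.** *Under A1)–A4) there are $c,C>0$, depending only on $\beta,d,\Lambda$, such that for all $n\ge2$, $L\ge2$ and $r\ge1$*
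$$c\,\varepsilon_r\le\mathcal R_n(L,r)\le C\,\varepsilon_r ,$$
*where $\varepsilon_r$ is defined by (2). The same holds if the $L_2$ norm in (1) is replaced by the absolute error at any fixed point of $D$.*

## 4. Kernel smoother with the best efficiency

In this section $r=1$, $L\ge2$ is fixed and $n\to\infty$. Let $d=1$ and let $\beta\ge1$ be an integer, so that $q=\beta/(2\beta+1)$. We replace $\Sigma$ by the Sobolev ball $\mathcal W$ of 1-periodic functions with values in $[0,1]$ and $\|G^{(\beta)}\|_2\le\Lambda$. Put
$$\sigma^2=\frac1{2q(L-1)\,n\log n},\qquad y=\Big(\frac{\Lambda^2(\beta+1)(2\beta+1)}{\beta\pi^{2\beta}\sigma^2}\Big)^{\frac1{2\beta+1}},\qquad\mathcal P=\frac{\beta}{\beta+1}\,y\sigma^2 .$$
Here $\mathcal P\asymp(n\log n)^{-2q}$ is Pinsker's risk [11] for Gaussian white noise of level $\sigma$. We show that it is also the asymptotic minimax mean squared error of our problem.

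**Estimation method.** The first $n_0=\lceil n/\log n\rceil$ tests record $Z_i$. For the other $n_1=n-n_0$ tests, put $w=1/\log n$, draw independent uniform $U_i$ from the seed, and set
$$A_{ij}=-w+(j-U_i)\,\frac{1+2w}{L-1},\qquad1\le j\le L-1 .$$
Record
$$Y_i=j\quad\text{if }S_i\in[A_{ij}-w,A_{ij})\cup(A_{ij}+1,A_{ij}+1+w],\qquad Y_i=0\quad\text{otherwise}. \tag{17}$$
For large $n$ these sets are disjoint.

For $L=2$ and $A_{i1}\in[w,1-w]$ the rule has a simple meaning. It records 1 when the threshold is within $w$ of $A_{i1}$ and the answer refutes the guess $G(X_i)=A_{i1}$.

All records are made before any estimate is computed. Let $\tilde G$ be the smoother of [12], computed from the first $n_0$ tests with the Dirichlet kernel,
$$\frac1{n_0}\sum_{i\le n_0}Z_i\sum_{|m|\le M}e^{2\pi\mathrm im(x-X_i)},\qquad M=\big\lceil n^{1/(2\beta+1)}\log n\big\rceil,$$
and then truncated to $[0,1]$. Put
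$$\delta=n^{-q}\log^3n,\qquad\ell=\log\frac w{2\delta},\qquad\kappa=\frac{1+2w}{2(L-1)\ell}.$$
Then $\ell\sim q\log n$ and $\kappa/n_1\sim\sigma^2$. For $i>n_0$ define
$$\psi_i=\frac{\kappa}{\tilde G(X_i)-A_{iY_i}}\quad\text{if }Y_i\ne0\text{ and }\delta\le|\tilde G(X_i)-A_{iY_i}|\le w/2,$$
and $\psi_i=0$ otherwise. With Pinsker's kernel $K(x)=\sum_m(1-|2m/y|^\beta)_+e^{2\pi\mathrm imx}$ and periodic convolution, the estimate is
$$\hat G(x)=(K*\tilde G)(x)+\frac1{n_1}\sum_{i>n_0}\psi_i\,K(x-X_i). \tag{18}$$

**Risk of the smoother.** Given $X_i$ and $U_i$, the symbol $j\ge1$ has probability $\chi(G(X_i)-A_{ij})$. By (17), the function $\chi$ is even and 1-Lipschitz, and $\chi(z)=|z|$ for $|z|\le w$. The levels have mean density $1/(2\ell\kappa)$ on $[-w,1+w]$.

Put $\Delta=G-\tilde G$. Conditionally on $\tilde G$,
$$\bar\psi(x):=E(\psi_i\mid X_i=x)=\frac1{2\ell}\int_\delta^{w/2}\frac{\chi(t+\Delta(x))-\chi(t-\Delta(x))}t\,dt,$$
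$$E(\psi_i^2\mid X_i=x)=\frac\kappa{2\ell}\int_\delta^{w/2}\frac{\chi(t+\Delta(x))+\chi(t-\Delta(x))}{t^2}\,dt\le\kappa\Big(1+\frac{|\Delta(x)|}\delta\Big). \tag{19}$$
Thus $\bar\psi=\Delta$ wherever $|\Delta|\le\delta$, and $|\bar\psi|\le|\Delta|$ everywhere.

We have $|\Delta|\le|\Delta_0|+|\Delta_1|$, where $\Delta_0$ is the bias and $\Delta_1$ the centred part of the pilot before truncation. The Sobolev condition and the fourth moment formula for an i.i.d. sum give
$$\|\Delta_0\|_2^2=O(M^{-2\beta})=O(n^{-2q}\log^{-2}n),\qquad \sup_xE\Delta_1(x)^4=O(M^2/n_0^2)=O(n^{-4q}\log^4n).$$
Hence $E\|\Delta\|_1=o(\delta)$. Moreover, $\Delta^2\mathbf 1\{|\Delta|>\delta\}\le4\Delta_0^2+16\Delta_1^4/\delta^2$, so
$$E\|\bar\psi-\Delta\|_2^2=O(n^{-2q}\log^{-2}n)=o(\mathcal P).$$

The conditional mean of (18) is $K*G+K*(\bar\psi-\Delta)$. Convolution with $K$ is a contraction in $L_2$, and
$$\|K*G-G\|_2^2\le\Lambda^2(\pi y)^{-2\beta}=\frac{\mathcal P}{2\beta+1}.$$
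By (19), the expected integrated conditional variance is at most
$$(1+o(1))\,\sigma^2\|K\|_2^2\sim\sigma^2y\int_0^1(1-t^\beta)^2dt=\frac{2\beta\,\mathcal P}{2\beta+1}.$$
Therefore, uniformly in $G\in\mathcal W$,
$$E\|\hat G-G\|_2^2\le(1+o(1))\,\mathcal P. \tag{20}$$

**No rule does better.** The logarithm in (7) depends on the height of the perturbation. For this reason we need a localized prior, and we use the construction of Golubev and Nussbaum [5].

Let $\phi_j$ be the orthonormal eigenfunctions of $(-1)^\beta\phi^{(2\beta)}=\lambda\phi$ on $[0,1]$, with the derivatives of order less than $\beta$ vanishing at both ends. Extend them by zero. They are bounded, their $\beta$th derivatives are orthogonal, and $\lambda_j=\|\phi_j^{(\beta)}\|_2^2\sim(\pi j)^{2\beta}$. The last relation follows from the min–max principle, because the boundary conditions define a subspace of codimension $\beta$ in the periodic Sobolev space.

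Fix $0<R<1$ and a large integer $J$. Put $N=\lfloor Ry/J\rfloor$ and $v_j=(J/j)^\beta-1$ for $1\le j<J$. Choose a compactly supported density with smooth square root, second moment 1 and Fisher information at most $1/R$. A normal density, smoothly cut off and rescaled, will do.

Let $\zeta_{kj}$ be independent with this density, and let $\xi$ be independent of them and uniform on $[\frac{1-R}2,\frac{1+R}2]$. Put
$$G=\xi+\sum_{k=0}^{N-1}\sum_{j<J}\theta_{kj}\phi_{kj},\qquad\theta_{kj}=\sigma\sqrt{v_j}\,\zeta_{kj},\qquad\phi_{kj}(x)=\sqrt N\phi_j(Nx-k).$$
Since $\sigma\sqrt N=n^{-q+o(1)}$, the values of $G$ lie in $[0,1]$ for large $n$. Also
$$E\|G^{(\beta)}\|_2^2\le(Ry/J)^{2\beta+1}\sigma^2\sum_{j<J}\lambda_jv_j .$$
The right side does not depend on $n$ and tends to $R^{2\beta+1}\Lambda^2$ as $J\to\infty$. Fix $J$ so large that it is less than $\Lambda^2$. By Hoeffding's inequality, $P(G\notin\mathcal W)$ is exponentially small in $N$. Estimators may be taken with values in $[0,1]$, so it suffices to bound the Bayes risk from below.

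We use a finite-difference form of the van Trees inequality, in the spirit of [16]. Fix $k,j$ and put $\eta=\sigma/\log n$. Let $F$ be the joint density of the parameters and the data. Let $F_\eta$ be $F$ with its argument $\theta_{kj}$ replaced by $\theta_{kj}+\eta$. Write
$$H=H(F,F_\eta),\qquad T=\langle\hat G-\xi,\phi_{kj}\rangle-\theta_{kj}.$$
Under $F_\eta$, the variable $T$ has the law that $T+\eta$ has under $F$. By the Cauchy–Schwarz inequality,
$$\eta=\int T\,(F_\eta-F)\le H\,\big(2\sqrt{ET^2}+\eta\big). \tag{21}$$

Now $H^2$ is the sum of two terms. The first is the squared Hellinger distance between the prior and its shift, which is at most $\eta^2/(4R\sigma^2v_j)$. The second is the squared Hellinger distance between the laws of the data, integrated against the geometric mean of the two priors.

In the second term we first average over $\xi$. This allows us to apply (7) to each test, with $t=\eta|\phi_{kj}(X_i)|$. The result is at most
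$$\frac{n\eta^2}R\int_0^1\phi_{kj}^2\Big(\frac{L-1}2\log\frac1{\eta|\phi_{kj}|}+\frac{5L}{1-R}\Big)dx=\frac{n\eta^2}R\Big(\frac{L-1}2\log\frac1{\eta\sqrt N}+O(1)\Big)\sim\frac{\eta^2}{4R\sigma^2}.$$
In particular $H\to0$. Hence (21) gives, uniformly in $k$, $j$, the rules and the estimator,
$$ET^2\ge(1-o(1))\,R\sigma^2\frac{v_j}{1+v_j}. \tag{22}$$
By Bessel's inequality, the Bayes risk is at least
$$(1-o(1))\,R^2y\sigma^2\cdot\frac1J\sum_{j<J}\big(1-(j/J)^\beta\big).$$
Letting $J\to\infty$ and then $R\to1$, we obtain the lower bound $(1-o(1))\mathcal P$.

**The case $d=0$.** Here $q=1/2$, and we take $\mathcal P=\sigma^2$. Let $\tilde G$ be the mean of the first $n_0$ answers, and let $K=1$. Then $\Delta_0=0$ and $K*G=G$, and the same estimates prove (20). For the lower bound take $G=\xi+\sigma\sqrt v\,\zeta$, with the single basis function 1. Since $\eta=n^{-1/2+o(1)}$, inequality (22) holds with $v_j=v$. It remains to let $v\to\infty$ and $R\to1$.

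We have proved the following.

**Theorem 3.** *Assume A2)–A4) with $r=1$ and fixed $L\ge2$, and let $n\to\infty$. The infima below are over all recording rules and estimators.*

a) *For $d=1$ and integer $\beta\ge1$,*
$$\inf\ \sup_{G\in\mathcal W}E\|\hat G-G\|_2^2\sim\big(\Lambda^2(2\beta+1)\big)^{\frac1{2\beta+1}}\left(\frac{2\beta+1}{2\pi(\beta+1)(L-1)\,n\log n}\right)^{\frac{2\beta}{2\beta+1}}.$$

b) *For $d=0$,*
$$\inf\ \sup_{G\in[0,1]}E(\hat G-G)^2\sim\frac1{(L-1)\,n\log n}.$$

*In both cases the bound is attained by the scheme (17), (18).*

## 5. The bounds in action — examples

EXAMPLE 1. Let $L$ and $r$ be fixed. Put $\gamma_0=0$ and $\gamma_k=q+\dots+q^k$, so that $(2+\nu)\gamma_k=1+\gamma_{k-1}$. If $\varepsilon_{k-1}\asymp(n\log n)^{-\gamma_{k-1}}$, the left side of (2) is of order one at the point $(n\log n)^{-\gamma_k}$. Divided by $\varepsilon_k$, that left side is nondecreasing in $\varepsilon_k$, so the root is of the same order as this point. By induction, (3) follows from Theorem 2.

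With one bit per test, the minimax rates are as follows.

| Data kept | $\beta=2$, $d=1$ | $\theta\in[0,1]$ from $U[\theta,\theta+1]$ |
|---|---|---|
| the answers $Z_i$ | $n^{-2/5}$ | $n^{-1/2}$ |
| best bit, one round | $(n\log n)^{-2/5}$ | $(n\log n)^{-1/2}$ |
| best bit, two rounds | $(n\log n)^{-14/25}$ | $(n\log n)^{-3/4}$ |
| best bit, three rounds | $(n\log n)^{-78/125}$ | $(n\log n)^{-7/8}$ |
| complete data | $n^{-2/3}$ | $n^{-1}$ |

EXAMPLE 2. By Theorem 2, the complete-data rate $\varepsilon_*$ is reached exactly when $u_r$ stays bounded. For one round we have $u_1^{1+\nu}\varphi(L\varepsilon_*u_1)=1$. So $u_1$ is bounded if and only if $L\varepsilon_*$ is bounded away from zero. The necessary and sufficient number of bits per test is therefore
$$\log_2L\ge\frac{\beta}{\beta+d}\log_2n-O(1).$$

EXAMPLE 3. Let $L$ be fixed and let $r$ grow with $n$. Put $x_k=\log u_k$, so that $x_0=(\log n)/(1+\nu)$. By (12), $x_r\le q^rx_0$. In the other direction, (2) and (5) give
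$$x_{k-1}\le x_k/q+\log L+\log(1+x_{k-1}).$$

Suppose that $x_r=O(1)$. The inequality first gives $1+x_{k-1}=O(1+x_k)$, and hence $\log(1+x_{r-j})=O(j+1)$. Substituting this back, we get
$$q^rx_0\le x_r+\sum_{j\ge1}q^j\,O(j+1)=O(1).$$
Thus $x_r$ is bounded if and only if $q^r\log n$ is. With a fixed number of bits per test, the complete-data rate is attained if and only if
$$r\ge\frac{\log\log n}{\log(2+d/\beta)}-O(1).$$
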